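# A TANGENT LAW GIVES THE SHARP EVENT BOUNDS FOR RATIO-BOUNDED NOISE ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RATIO aligns a frozen generator by transforming its Gaussian noise while holding the density ratio in $[\ell,u]$, where $u=e^\rho$. Its main theorem converts this band into bounds on every image event. Those bounds are sharp for the band, but we show that the transform stays strictly inside them. An event with base probability $p$ and aligned probability $q$ satisfies the tangent law $e^{-\rho}\le\tan(\pi q/2)/\tan(\pi p/2)\le e^{\rho}$, which is the best bound valid at every depth. A finite-depth refinement improves both original bounds at every $p\in(0,1)$. At the default settings, it lowers the ceiling for a 10% event from 73.9% to 51.8%. We also prove a converse for each fixed generator. The transform nearly conserves the norm of the noise, and the tangent law conditioned on that norm determines the reachable probabilities of radially regular events up to $O(D^{-1/2})$ in dimension $D$. Consequently, no number of blocks or frequencies attains the reward optimum of the band. Finally, we give a modified transform whose outputs are dense in the whole band.

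## 1 INTRODUCTION

Reward alignment changes how often a text-to-image model draws each kind of image. RATIO (Anonymous, 2027) limits this change by freezing the generator and learning a noise transform with a bounded density ratio. Theorem 1 of that paper states that an event $A$ with base probability $p$ has aligned probability $Q(A)$ in the range

$$\underline Q(p):=\max\{\ell p,\,1-u(1-p)\}\ \le\ Q(A)\ \le\ \min\{up,\,1-\ell(1-p)\}=:\overline Q(p).\tag{1}$$

Consider a prompt that the base model renders correctly 10% of the time. With eight blocks and $\rho=2$, (1) leaves room for 73.9% accuracy. We prove that no parameter value exceeds 51.8%. Adding blocks at the same $\rho$ never gives more than 55.0%.

The band discards two facts about the transform. First, a cosine is near its extreme values only on a small set, so a sine-series map cannot reweight a large event by its extreme factor. Second, rotations preserve the Euclidean norm and the reweighting maps barely change it. Probability therefore moves mostly within spheres of noise space. Our main finding is that, in high dimension and for events that vary regularly with the norm, these are the only two restrictions.

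We contribute (i) event bounds that strictly improve (1) at every depth, with transforms that show their sharpness (Theorem 1); (ii) a description of the reachable event probabilities and rewards for each fixed generator (Theorem 2 and Proposition 3); and (iii) a modified transform that approximates every distribution in the band (Proposition 4).

## 2 RELATED WORK

**Probability bounds under alignment.** Noise optimization and noise hypernetworks raise reward with a frozen generator (Eyring et al., 2024; 2025). Anonymous (2027) introduced the architecture studied here, proved (1), and computed the best reward in the band. That paper reports a gap between learned and optimal reward and attributes it to using eight blocks and four frequencies. We show that a positive gap remains when both numbers are unlimited.

The strongest general refinement of (1) that we know comes from differential privacy. Group privacy composes hypothesis-testing trade-off curves (Dong et al., 2022), so one can apply (1) to each block and compose the results. We use this principle with a strictly better curve for each block. Awan & Dong (2022) identify composition semigroups of trade-off curves with log-concave location families. In their language, the tangent law is the curve of the hyperbolic secant family. What is new here is that this curve governs RATIO, together with the converse.

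**Expressivity of invertible transforms.** Flows without a ratio budget are universal in several senses (Teshima et al., 2020; Koehler et al., 2021; Draxler et al., 2024), with recent results in total variation (Geshkovski & Ruiz-Balet, 2026; Álvarez-López et al., 2026). Verine et al. (2021) give obstructions under bi-Lipschitz constraints. These results do not determine what a fixed ratio budget can reach.

Our constructions separate monotone reweighting from measure-preserving rearrangement. This idea comes from polar factorization (Brenier, 1991), which Morel et al. (2023) apply to Gaussian-preserving flows. Our rearrangement proof adapts the classical construction of three-cycles from overlapping permutations and the exhaustion arguments of ergodic theory (Dye, 1959). The passage from ordered events to arbitrary partitions follows the theory of cores of convex games and distortions (Shapley, 1971; Carlier & Dana, 2003).

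## 3 THE TRANSFORM AND ITS EVENTS

**Setup.** Fix a prompt. Let $G$ be a measurable map from $\mathbb R^D$ to images, where $D$ is a positive multiple of four. Let $Z\sim\gamma=\mathcal N(0,I_D)$ and $N=\|Z\|^2$. The base law is $P=G_\#\gamma$, and a noise transform $T$ gives the aligned law $Q=(G\circ T)_\#\gamma$. Coordinates are indexed from zero, and $\Phi$ is the standard normal CDF.

**Blocks.** We use the architecture of Anonymous (2027, Section 4 and Appendix D.3). It is a composition $T=F_L\circ\cdots\circ F_1$ whose blocks cycle through the phases $s=0,1,2,3$. A block of phase $s$ rotates each coordinate pair $(4j+s,\,4j+s+1)\bmod D$ and keeps the remaining coordinates $a$. It then applies $\Phi^{-1}\circ S_j\circ\Phi$ to each rotated coordinate $j$, where

$$S_j(v)=v+\sum_{k=1}^K\omega_{jk}\frac{\sin(\pi kv)}{\pi k},\qquad w_j:=\sum_k|\omega_{jk}|,\qquad \sum_jw_j\le\alpha_m.\tag{2}$$

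The angles and coefficients are Borel functions of $a$, chosen separately for each block. We call $w_j$ the *weight* of the coordinate map and $\alpha_m\in(0,1)$ the *allowance* of block $m$. The constants in (1) are

$$\rho=-\sum_m\log(1-\alpha_m),\qquad u=e^\rho,\qquad \ell=e^{-\sum_m\alpha_m}.$$

*Equal allowances* means $\alpha_m=1-e^{-\rho/L}$. Let $\mathcal T_\rho$ contain all transforms with budget $\rho$, for all $L$, $K$ and allowances.

The original normalization makes the last inequality in (2) strict. Our upper bounds cover that case. Our constructions extend to it by scaling the coefficients by a factor tending to one, which turns attained values into suprema.

## 4 THE TANGENT LAW

### 4.1 A SINE SERIES LIMITS HOW FAST AN EVENT MOVES

A cosine $\cos(\pi kv)$ integrates to at most $I(q):=\sin(\pi q)/\pi$ over a subset of $[0,1]$ of measure $q$. This suggests measuring probability on the scale $\sigma(q)=\log\tan(\pi q/2)$, whose derivative is $1/I$. For real $t$, define

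$$H_t(p)=\sigma^{-1}(\sigma(p)+t)=\frac2\pi\arctan\Big(e^t\tan\frac{\pi p}2\Big),\qquad H_t'(p)=\frac1{\cosh t-\sinh t\cos\pi p}.\tag{3}$$

These maps are smooth on $[0,1]$ and satisfy $H_s\circ H_t=H_{s+t}$. They are strictly concave for $t>0$.

Two more curves describe a finite block. One coordinate map of weight $w$ corresponds to $k_w(q)=q-wI(q)$. A whole block of allowance $\alpha$ is controlled by

$$g_\alpha(q)=\begin{cases}q-\alpha I(q),&\sigma(q)\le0,\\ \tfrac12-(\alpha-\sigma(q))/\pi,&0\le\sigma(q)\le\alpha,\\ H_{-\alpha}(q),&\sigma(q)\ge\alpha.\end{cases}$$

Both are increasing bijections of $[0,1]$. Put

$$B=(g_{\alpha_L}\circ\cdots\circ g_{\alpha_1})^{-1},\qquad B_-=(k_{\alpha_L}\circ\cdots\circ k_{\alpha_1})^{-1}.$$

### 4.2 ROTATIONS REARRANGE PROBABILITY WITHIN SPHERES

Two events of equal probability need not be equally easy to amplify. What matters is the share of each sphere that they occupy. Define the *radial profile* of an event and its *conditional ceiling* by

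$$p_A(s)=\Pr(G(Z)\in A\mid N=s),\qquad \mathcal H(A)=\mathbb E\,H_\rho(p_A(N)).$$

Jensen's inequality gives $\mathcal H(A)\le H_\rho(P(A))$. We measure the roughness of the profile by

$$\varepsilon(A)=\inf_{y:[0,\infty)\to[0,1]}\big\{\mathbb E|p_A(N)-y(N)|+\operatorname{Lip}(y)\big\}.$$

The natural scale of $N$ is $\sqrt D$. If the profile is $\kappa$-Lipschitz as a function of $s/\sqrt D$, then $\varepsilon(A)\le\kappa/\sqrt D$. We call such events *radially regular*.

### 4.3 WHAT THE TRANSFORM CAN AND CANNOT REACH

Appendices A–D prove the following results.

**Theorem 1 (Sharp event bounds).** *Fix $D$, $K$, $L$ and the allowances, and let $0<p<1$.*

*(a) For every generator, transform and event with $P(A)=p$,*

$$\underline Q(p)\ <\ 1-B(1-p)\ \le\ Q(A)\ \le\ B(p)\ <\ \overline Q(p).$$

*Moreover $B\le H_\rho$, so*

$$e^{-\rho}\tan\frac{\pi p}2\ \le\ \tan\frac{\pi Q(A)}2\ \le\ e^{\rho}\tan\frac{\pi p}2.\tag{4}$$

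*(b) Some transform with these allowances, one frequency and constant parameters gives probability $B_-(p)$ to a half-space of Gaussian mass $p$. If $B(p)\le1/2$, then $B_-(p)=B(p)$. With equal allowances, every $p$ satisfies*

$$H_\rho(p)-\frac{\rho^2}{\pi L}\ \le\ B_-(p)\ \le\ B(p)\ \le\ H_\rho(p).$$

Taking complements gives the corresponding sharpness of the lower bounds. Thus (4) is the optimal bound over all generators and depths. The next result treats each generator separately.

**Theorem 2 (Reachable event probabilities).** *Fix any measurable $G$ and put $\delta_D=2\sinh(\rho)/\sqrt D$. There is a constant $C_\rho$, depending only on $\rho$, with the following properties.*

*(a) Every $T\in\mathcal T_\rho$ satisfies $\big|\|T(z)\|^2-\|z\|^2\big|\le2\rho$ for all $z$, and $Q(A)\le\mathcal H(A)+C_\rho\,\varepsilon(A)$ for all events $A$.*

*(b) Let $A_1,\dots,A_m$ partition the image space. Let $(q_i)$ be a probability vector such that*

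$$\sum_{i\in \mathcal I}q_i\le\mathcal H\Big(\bigcup_{i\in \mathcal I}A_i\Big)\qquad\text{for all }\mathcal I\subseteq\{1,\dots,m\}.\tag{5}$$

*Then some $T\in\mathcal T_\rho$ with equal allowances, $K=1$ and smooth conditioners has $\frac12\sum_i|Q(A_i)-q_i|\le\delta_D$.*

*(c) In particular, every event satisfies*

$$-\delta_D\ \le\ \sup_{T\in\mathcal T_\rho}Q(A)-\mathcal H(A)\ \le\ C_\rho\,\varepsilon(A).$$

The error in (b) does not depend on the number of events, and (b) needs no regularity. Some regularity is necessary in (a), as Appendix C.3 shows. If $G$ depends only on $z/\|z\|$, then $\varepsilon\equiv0$ and $\mathcal H=H_\rho\circ P$. In that case the tangent law is necessary, and it is sufficient up to $\delta_D$ on every finite partition.

For a reward $r\in L^1(P)$, let $Q^\star$ be the optimum of the band from Proposition 2 of Anonymous (2027). It has density ratio $u$ on the highest-reward mass $(1-\ell)/(u-\ell)$ and ratio $\ell$ on the rest, with ties split fractionally.

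**Proposition 3 (Reachable reward).** *(a) If $r$ is not almost surely constant, every transform satisfies*

$$\mathbb E_{Q^\star}r-\mathbb E_Qr\ \ge\ \int_{\mathbb R}(\overline Q-B)\big(P(r>t)\big)\,dt\ >\ 0.$$

*With equal allowances and fixed $\rho$, this deficit is bounded away from zero uniformly in $L$ and $K$.*

*(b) If $0\le r\le1$, then*

$$-\delta_D\ \le\ \sup_{T\in\mathcal T_\rho}\mathbb E_Qr-\int_0^1\mathcal H(\{r>t\})\,dt\ \le\ C_\rho\sup_t\varepsilon(\{r>t\}).$$

### 4.4 TWO CHANGES RECOVER THE WHOLE BAND

Let $\vartheta\in[0,1)$ be the polar angle of $(z_0,z_1)$ divided by $2\pi$. Let $\nu$ be the $\chi_D^2$ CDF evaluated at $\|z\|^2$, and let $\zeta=(z_2,\dots,z_{D-1})/\|z\|$. These coordinates determine $z$ almost everywhere. Under $\gamma$ they are independent, and $\nu$ and $\vartheta$ are uniform.

The modified transform is $W_n\circ U\circ C$, with three stages:

- $C$ applies to $\vartheta$ an increasing piecewise linear bijection of $[0,1]$ with slopes in $[1/u,1/\ell]$. It replaces all the sine maps.
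- $U$ is a composition of blocks with zero coefficients, so it only rotates.
- $W_n$ replaces $\nu$ by $\nu+n\vartheta\bmod1$, for an integer $n$. It preserves $\gamma$ and moves points between spheres.

**Proposition 4 (Density in the band).** *Let $0<\ell<1<u$. Every modified transform has noise density ratio in $[\ell,u]$ almost everywhere. Its image laws are dense in total variation among all laws with $\ell\le dQ/dP\le u$.*

## 5 THE BOUNDS AT THE DEFAULT SETTINGS

Table 1 evaluates the formulas at $L=8$ and $\rho=2$. The value $p=0.233$ is the base position accuracy reported by Anonymous (2027). Since $B$ is concave, its ceiling also applies to an average over prompts.

Table 1: **Ceilings on aligned probability (%).** "Blockwise" composes (1) over the blocks as in group privacy. The last column is the supremum over all depths at $\rho=2$.

| $p$ | Original $\overline Q$ | Blockwise | New ceiling $B$ | Attained $B_-$ | All depths $H_\rho$ |
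|---|---|---|---|---|---|
| 0.100 | 73.9 | 64.5 | **51.8** | 51.8 | 55.0 |
| 0.233 | 86.9 | 83.2 | **74.4** | 73.5 | 78.4 |
| 0.500 | 91.5 | 91.5 | **89.3** | 88.0 | 91.4 |

Some events move far less. By Stirling's bound, the density of $N$ is at most $1/(2\sqrt{\pi(D-2)})$. Theorem 2(a) therefore limits the change in probability of a centered noise ball to $\rho/\sqrt{\pi(D-2)}$. At $D=65{,}536$, a ball of mass 50% stays between 49.5% and 50.5%, whereas (1) permits 8.5% to 91.5%. At the same settings, $\delta_D<0.029$.

## 6 CONCLUSION

The tangent law is the sharp event guarantee for RATIO, and its conditional form describes what the transform can reach in high dimension. The architecture retains more probability than its band certifies and can gain less reward.

The upper bounds apply to every trained model of this form. At fixed depth, we prove exact attainment only for ceilings up to $1/2$, and attainment within $\rho^2/(\pi L)$ elsewhere. Theorem 2(b) and Proposition 4 allow unrestricted depth and conditioner capacity, and they give no training guarantee. The map $W_n$ is discontinuous, and we have not optimized $C_\rho$.

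## A PROOF OF THE SHARP EVENT BOUNDS

We treat one coordinate, then one block, then the composition. Throughout, $\gamma$ denotes the standard Gaussian law in the relevant dimension.

### A.1 ONE COORDINATE

**Lemma 5.** *Let $f=\Phi^{-1}\circ S\circ\Phi$ be a coordinate map of weight $w<1$.*

1. *Every Borel set $E\subseteq\mathbb R$ satisfies $\gamma(E)\ge k_w(\gamma(f^{-1}E))$.*
2. *For $0<q<1$, $\ \log(1+w)\le\sigma(q)-\sigma(k_w(q))\le-\log(1-w)$.*
3. *For all $x$, $\ |f(x)^2-x^2|\le-2\log(1-w)$.*

*Proof.* (1) Put $E'=\Phi(f^{-1}E)$, and let $q$ be its Lebesgue measure. Then

$$\gamma(E)=\int_{E'}S'(v)\,dv=q+\sum_k\omega_k\int_{E'}\cos(\pi kv)\,dv.$$

For uniform $v$, each $\pm\cos(\pi kv)$ has the law of $\cos\pi v$. Its integral over a set of measure $q$ is therefore at most $\int_0^q\cos\pi v\,dv=I(q)$. The claim follows.

(2) The function $I$ is 1-Lipschitz, so $|I(k_w(q))-I(q)|\le wI(q)$. Hence

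$$-\partial_w\,\sigma(k_w(q))=\frac{I(q)}{I(k_w(q))}\in\Big[\frac1{1+w},\frac1{1-w}\Big].$$

Integrate from $w=0$.

(3) Since $|\sin k\theta|\le k|\sin\theta|$, we have $k_w(v)\le S(v)\le1-k_w(1-v)$. Part 2 and the identity $\sigma(1-v)=-\sigma(v)$ give $|\sigma(S(v))-\sigma(v)|\le-\log(1-w)$. The Gaussian tail bound gives

$$(\sigma\circ\Phi)'(x)=\frac{\Phi'(x)}{I(\Phi(x))}\ge\frac{\Phi'(x)}{\Phi(-|x|)}\ge|x|.$$

Therefore $\frac12|f(x)^2-x^2|\le\big|\int_x^{f(x)}|s|\,ds\big|\le-\log(1-w)$. □

### A.2 ONE BLOCK

**Lemma 6.** *The function $g_\alpha$ is continuously differentiable and strictly convex, with $g_\alpha'(0)=1-\alpha$ and $g_\alpha'(1)=e^\alpha$. It satisfies $g_\alpha\ge H_{\log(1-\alpha)}$. For every block $F$ of allowance $\alpha$ and every Borel set $E$,*

$$\gamma(E)\ge g_\alpha(\gamma(F^{-1}E)).$$

*Proof.* The three pieces of $g_\alpha$ agree at their junctions. Their derivatives are $1-\alpha\cos\pi q$, $\cosh\sigma(q)$, and $(\cosh\alpha-\sinh\alpha\tanh\sigma(q))^{-1}$. These increase strictly from $1-\alpha$ to $1$, from $1$ to $\cosh\alpha$, and from $\cosh\alpha$ to $e^\alpha$, respectively.

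Next we show that $\sigma(g_\alpha(q))\ge\sigma(q)+\log(1-\alpha)$. On the first piece this is Lemma 5(2). On the third it follows from $-\alpha\ge\log(1-\alpha)$. On the second, $g_\alpha(q)=k_{\alpha-\sigma(q)}(1/2)$, so

$$\sigma(g_\alpha(q))\ge\log(1-\alpha+\sigma(q))\ge\log(1-\alpha)+\sigma(q).$$

The last step holds because the logarithm has slope at least one on $(0,1]$.

For the block inequality, fix the kept part $a$. This fixes the rotation and the weights $w_1,\dots,w_d$. Let $p_a$ and $q_a$ be the Gaussian masses of the sections of $E$ and $F^{-1}E$ at $a$. Since $k_w$ is convex, Fubini's theorem and Jensen's inequality extend Lemma 5(1) to a map that changes one of several coordinates. The rotation preserves mass. Applying the coordinate maps in turn gives

$$p_a\ge x_d,\qquad\text{where }x_0=q_a\text{ and }x_j=k_{w_j}(x_{j-1}).$$

We claim that $x_d\ge g_\alpha(x_0)$. This is immediate if $x_0\in\{0,1\}$. If $x_0\le1/2$, then $I(x_j)\le I(x_0)$ for all $j$, so $x_d\ge x_0-\alpha I(x_0)$.

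If $1/2<x_0<1$, define $\beta(x)=\pi(x-\frac12)$ for $x\le\frac12$ and $\beta(x)=\sigma(x)$ otherwise. This function is increasing and convex, and $\beta'\le1/I$. Hence

$$\beta(x_j)\ge\beta(x_{j-1})-\beta'(x_{j-1})\,w_jI(x_{j-1})\ge\beta(x_{j-1})-w_j.$$

Summing gives $x_d\ge\beta^{-1}(\sigma(x_0)-\alpha)=g_\alpha(x_0)$.

Thus $p_a\ge g_\alpha(q_a)$ for every $a$. Average over $a$ and use the convexity of $g_\alpha$. □

### A.3 COMPOSITION AND ATTAINMENT

*Proof of Theorem 1(a).* Put $\Gamma=g_{\alpha_L}\circ\cdots\circ g_{\alpha_1}$. Pull $G^{-1}A$ back through the blocks. Lemma 6 gives $p\ge\Gamma(Q(A))$, that is, $Q(A)\le B(p)$. It also gives $\Gamma\ge H_{-\rho}$, so $B\le H_\rho$.

The function $\Gamma$ is strictly convex, with $\Gamma'(0)=1/u$ and $\Gamma'(1)=1/\ell$. Its inverse $B$ is strictly concave, so on $(0,1)$ it lies strictly below its endpoint tangents $up$ and $1-\ell(1-p)$. The lower bounds follow by taking complements and using $1-H_\rho(1-p)=H_{-\rho}(p)$. □

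The same tangent argument applies to each block separately. Hence $B$ is also strictly below the blockwise ceiling at every $p\in(0,1)$.

*Proof of Theorem 1(b).* In block $m$, rotate the pair $(m-1,m)\bmod D$ by $\pi/2$, so that coordinate $m-1$ moves to position $m$. This pair belongs to the phase of block $m$. Apply $S=k_{\alpha_m}$ at position $m$, and set all other angles and coefficients to zero.

The output coordinate $L\bmod D$ then has CDF value $B_-^{-1}(\Phi(Z_0))$. The half-space on which that value is at most $p$ receives probability $B_-(p)$. Part (a) gives $B_-\le B$. On $[0,1/2]$, the maps $g_\alpha$ and $k_\alpha$ agree and send this interval into itself. So $B_-(p)=B(p)$ whenever $B(p)\le1/2$.

For equal allowances, put $t=\rho/L$. Lemma 5(2) gives $B_-\ge H_{L\log(2-e^{-t})}$. The function $t-\log(2-e^{-t})$ and its derivative vanish at zero. Its second derivative is $2e^t/(2e^t-1)^2\le2$, so the function is at most $t^2$. Hence $B_-\ge H_{\rho-\rho^2/L}$. Finally, $\partial_tH_t=I(H_t)\le1/\pi$. □

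## B THE UPPER BOUND CONDITIONED ON THE NORM

This appendix proves Theorem 2(a). In block $m$, the inequality $\prod_j(1-w_j)\ge1-\alpha_m$ gives

$$\sum_j-\log(1-w_j)\le t_m:=-\log(1-\alpha_m).\tag{6}$$

Rotations preserve the norm. Summing Lemma 5(3) over coordinates and blocks therefore gives $\big|\|Tz\|^2-\|z\|^2\big|\le2\rho$.

For the event bound, we compare the event with a profile that evolves exactly by the tangent law. For $t\in[0,\rho]$ and $v,b\in[0,1]$, set

$$\Theta_t(v,b)=H_{\rho-t}'(H_t(v))\,\big(b-H_t(v)\big).$$

By (3), this function is smooth on its compact domain. Let $M$ bound $|\partial_v\Theta|$ and $|\partial_t\partial_v\Theta|$ there, and put $M'=M(3+e^\rho)$. Both depend only on $\rho$. Fix an $\eta$-Lipschitz function $y:[0,\infty)\to[0,1]$.

**Lemma 7.** *Let $f$ be a coordinate map of weight at most $1-e^{-\tau}$, where $0\le t\le t+\tau\le\rho$. For $X\sim\mathcal N(0,1)$, $s\ge0$ and Borel $E\subseteq\mathbb R$,*

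$$\mathbb E\,\Theta_{t+\tau}\big(y(s+X^2),\mathbf 1_E(f(X))\big)\le\mathbb E\,\Theta_t\big(y(s+X^2),\mathbf 1_E(X)\big)+M'\eta\tau.$$

*Proof.* First freeze the profile at $v=y(s)$. Put $p=\gamma(E)$ and $q=\gamma(f^{-1}E)$. Lemma 5 and concavity give

$$q\le H_\tau(p)\le H_{t+\tau}(v)+H_\tau'(H_t(v))\,(p-H_t(v)).$$

Subtract $H_{t+\tau}(v)$ and multiply by $H'_{\rho-t-\tau}(H_{t+\tau}(v))$. The chain rule yields $\Theta_{t+\tau}(v,q)\le\Theta_t(v,p)$. Since $\Theta$ is affine in $b$, this proves the frozen inequality with no error.

It remains to control $R_t(x,b)=\Theta_t(y(s+x^2),b)-\Theta_t(y(s),b)$. By the choice of $M$,

$$|R_t(x,b)|\le M\eta x^2,\qquad |R_{t+\tau}(x,b)-R_t(x,b)|\le M\eta\tau x^2,$$
$$|R_t(x,b)-R_t(x',b)|\le M\eta|x^2-x'^2|.$$

The last two estimates and Lemma 5(3) give

$$\mathbb E R_{t+\tau}\big(X,\mathbf 1_E(f(X))\big)\le\mathbb E R_t\big(f(X),\mathbf 1_E(f(X))\big)+3M\eta\tau.$$

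The density ratio of $f(X)$ to $X$ takes the values of $1/S'$, so it differs from one by at most $e^\tau-1\le e^\rho\tau$. By the first estimate, replacing $f(X)$ by $X$ on the right costs at most $M\eta e^\rho\tau$. Adding the frozen inequality completes the proof. □

For $E\subseteq\mathbb R^D$, define $\mathcal V_t(E)=\mathbb E\,\Theta_t(y(N),\mathbf 1_E(Z))$. In block $m$, fix $a$. By (6), we can choose $\tau_j\ge-\log(1-w_j)$ with $\sum_j\tau_j=t_m$. Apply Lemma 7 to each coordinate in turn, conditioning on the other coordinates and taking $s$ to be their squared norm. The rotation preserves both $\gamma$ and $N$, so it contributes nothing. Integrating over $a$ gives

$$\mathcal V_{t+t_m}(F_m^{-1}E)\le\mathcal V_t(E)+M'\eta t_m\qquad(0\le t\le\rho-t_m).$$

Start from $E=G^{-1}A$ and iterate from the last block to the first. We obtain $\mathcal V_\rho(T^{-1}E)\le\mathcal V_0(E)+M'\eta\rho$, which reads

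$$Q(A)\le\mathbb EH_\rho(y(N))+\mathbb E\big[H_\rho'(y(N))\,(p_A(N)-y(N))\big]+M'\eta\rho.$$

Since $0\le H_\rho'\le e^\rho$, the right side is at most $\mathcal H(A)+2e^\rho\,\mathbb E|p_A(N)-y(N)|+M'\eta\rho$. Taking the infimum over $y$ proves Theorem 2(a) with $C_\rho=\max\{2e^\rho,M'\rho\}$. □

## C THE CONVERSE

Appendix C.1 shows that rotations can rearrange labels on all spheres at once, although no conditioner observes the norm. Appendix C.2 combines this with reweighting along one coordinate. Appendix C.3 shows why roughness matters.

### C.1 CONDITIONAL ROTATIONS GENERATE ALL REARRANGEMENTS WITHIN SPHERES

A *mixer* is a composition of blocks with zero coefficients and smooth angles, whose length is a multiple of four. Inserting identity blocks lets us use the phases in any order, so mixers form a group. A *labeling* is a Borel map from $\mathbb R^D$ to a fixed finite set. Modulo null sets, labelings form a complete metric space under $d(\chi,\chi')=\gamma(\chi\ne\chi')$.

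**Lemma 8 (Rearrangement).** *If two labelings $\chi_0$ and $\chi_*$ have the same conditional law given $N$, then $\inf_Ud(\chi_0\circ U,\chi_*)=0$, where $U$ ranges over mixers.*

*Proof.* Let $\mathcal G$ contain the $\gamma$-preserving maps $U$ for which some mixers $U_n$ satisfy $f\circ U_n\to f\circ U$ in $L^1(\gamma)$ for every $f\in L^1(\gamma)$. The composition operators are isometries of a separable space. Hence $\mathcal G$ is closed under composition and under limits of this kind.

Convergence in probability of $\gamma$-preserving maps implies this convergence, as one checks on compactly supported continuous $f$. So $\mathcal G$ contains the rotation blocks with Borel angles. It also contains $SO(D)$, which is generated by rotations of adjacent coordinates.

Let $\mathcal J$ be the set of symmetric orthogonal matrices whose two eigenspaces have dimension $D/2$.

*Step 1: a local three-cycle.* Let $J\in\mathcal J$ and $Jz\ne\pm z$. We claim that $z$ has a neighborhood $O$ with the following property. For every Borel $E\subseteq O$, the set $\mathcal G$ contains the map $c(J,E)$ that sends

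$$\xi\mapsto J\xi\mapsto-J\xi\mapsto\xi\qquad(\xi\in E)$$

and fixes all other points.

After conjugating by $SO(D)$, we may assume $J(x,y)=(-x,y)$. Here $x$ collects the coordinates rotated in phase 0, and $y$ collects those rotated in phase 2. Both components of $z$ are nonzero. Choose $O=X_0\times Y_0$, where each factor is a ball disjoint from its negative.

Take Borel sets $X\subseteq X_0$ and $Y\subseteq Y_0$. Let $U$ negate $x$ when $y\in Y$, and let $U'$ negate $y$ when $x\in X$. These are rotation blocks with angles in $\{0,\pi\}$, and both preserve every orbit $\{(\pm x,\pm y)\}$.

For $(x,y)\in X\times Y$, the map $U'\circ U$ cycles $(x,y)\mapsto(-x,y)\mapsto(x,-y)\mapsto(x,y)$ and fixes $(-x,-y)$. On an orbit that misses $X\times Y$, one of $U,U'$ is the identity, so $(U'\circ U)^2$ is the identity there. Thus $(U'\circ U)^4=c(J,X\times Y)$. Composition gives finite disjoint unions of such rectangles. Approximation in measure gives all Borel $E\subseteq O$.

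*Step 2: a general three-cycle.* Let $J,J'\in\mathcal J$, and suppose the six points $\pm z,\pm Jz,\pm J'z$ are distinct. For $E$ inside a small neighborhood of $z$, the five sets $E,\pm JE,\pm J'E$ are disjoint. The maps $c(J,E)$ and $c(J',E)$ permute these five copies of $E$ as two three-cycles with one common element. Such cycles generate the alternating group on five elements. Hence $\mathcal G$ contains the map $c$ that sends $\xi\mapsto J\xi\mapsto J'\xi\mapsto\xi$ for $\xi\in E$ and fixes all other points.

*Step 3: correcting labels.* Let $\mathcal O$ be the closure of $\{\chi_0\circ U:U\text{ a mixer}\}$. It is complete and invariant under composition with $\mathcal G$. Its members all have the same conditional law given $N$.

Suppose $\chi\in\mathcal O$ and $d(\chi,\chi_*)>0$. For some label $i$, the set $E_0=\{\chi_*=i,\ \chi\ne i\}$ has positive mass. The set $E_1=\{\chi=i,\ \chi_*\ne i\}$ has the same mass as $E_0$ on almost every sphere.

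Draw $J$ and $J'$ independently, with uniformly distributed positive eigenspaces. For $z\ne0$, the law of $Jz$ is invariant under the rotations that fix $z$. Also $(1+\langle Jz,z\rangle/\|z\|^2)/2$ has the $\mathrm{Beta}(D/4,D/4)$ law. So the law of $Jz$ is equivalent to the uniform law on the sphere through $z$.

For almost every $z\in E_0$, it follows that with positive probability $Jz,J'z\in E_1$ and the six points are distinct. By Fubini's theorem, some fixed $J,J'$ have this property on a subset of $E_0$ of positive mass. Countably many neighborhoods from Step 2 cover that subset, so one of them meets it in a set $E$ of positive mass.

The resulting three-cycle $c$ corrects the label on $E$. It changes labels only on $E\cup JE\cup J'E$, where all labels were already wrong. Therefore

$$d(\chi\circ c,\chi_*)\le d(\chi,\chi_*)-\gamma(E),\qquad d(\chi\circ c,\chi)\le3\gamma(E).\tag{7}$$

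*Step 4: exhaustion.* We use the variational principle of Ekeland (1974). If $\varphi$ is continuous and nonnegative on a nonempty complete metric space and $\lambda>0$, then some point $\chi$ satisfies $\varphi(\chi')\ge\varphi(\chi)-\lambda\,d(\chi,\chi')$ for all $\chi'$. Apply it on $\mathcal O$ with $\varphi=d(\cdot,\chi_*)$ and $\lambda=1/4$. If $\varphi(\chi)>0$, then (7) gives a contradiction. Hence $\chi_*\in\mathcal O$. □

Given a labeling $\chi$, call a joint law of $(N,\chi,V)$ *admissible* if it extends the law of $(N,\chi(Z))$ and $V$ is uniform on $[0,1]$ and independent of $N$. One example is the *ordered coupling*. Given $N$, it divides $[0,1]$ into consecutive intervals of lengths $\Pr(\chi=i\mid N)$ and lets $\chi$ be the index of the interval that contains $V$.

**Lemma 9 (Realizing a coupling).** *Let $V_0(Z)$ be uniform on $[0,1]$ and independent of $N$, and let $h\in L^1[0,1]$. Every admissible law is the law of $(N,\chi(Z),V_1(Z))$ for some Borel function $V_1$. There are mixers $U_n$ with $h\circ V_0\circ U_n^{-1}\to h\circ V_1$ in $L^1(\gamma)$.*

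*Proof.* Given $N$, the coordinate $Z_0$ has no atoms. This remains true given $(N,\chi)$, because $\chi$ takes finitely many values. Its conditional CDF, evaluated at $Z_0$, is therefore uniform and independent of $(N,\chi)$. Apply to it the conditional quantile function of $V$ given $(N,\chi)$. This defines $V_1$.

The labelings $\lceil mV_0\rceil$ and $\lceil mV_1\rceil$ have the same conditional law given $N$. Lemma 8 thus proves the convergence when $h$ is constant on each of $m$ equal intervals. Such functions are dense in $L^1[0,1]$, and composition with a uniform variable preserves the $L^1$ norm. □

### C.2 PROOF OF THEOREM 2(b) AND (c)

Let $h=H_\rho'$, and let $\chi(z)=i$ when $G(z)\in A_i$.

*Step 1: choosing a coupling.* Let $\mathcal K$ be the set of vectors $(\mathbb E[h(V)\mathbf 1_{\{\chi=i\}}])_{i\le m}$ over admissible laws. It is convex, since admissible laws can be mixed. Fix $\lambda\in\mathbb R^m$, and relabel so that $\lambda_1\ge\cdots\ge\lambda_m$. By (5), the ordered coupling gives a vector $x\in\mathcal K$ with

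$$\sum_{i\le j}x_i=\mathbb E\,H_\rho\big(\Pr(\chi\le j\mid N)\big)=\mathcal H(A_1\cup\dots\cup A_j)\ge\sum_{i\le j}q_i,\tag{8}$$

and equality holds at $j=m$. Summation by parts gives $\langle\lambda,x\rangle\ge\langle\lambda,q\rangle$. No hyperplane strictly separates $q$ from $\mathcal K$, so $q\in\overline{\mathcal K}$.

It now suffices to approximate every vector of $\mathcal K$ in total variation, with an error bounded by a fixed number smaller than $\delta_D$.

*Step 2: one coordinate is almost independent of the norm.* Put $Y=(\sum_{i\ge1}Z_i^2/(D-1))^{1/2}$. Let $V_0$ be the Student CDF with $D-1$ degrees of freedom, evaluated at $Z_0/Y$. It is uniform. It depends only on $Z/\|Z\|$, so it is independent of $N$.

Fix $v\in(0,1)$ and $b=\Phi^{-1}(v)$. Consider the events

$$E=\{Z_0\le b\},\qquad E'=\{Z_0\le bY\},\qquad E''=\{V_0\le v\}.$$

The function $s\mapsto\Phi(|b|s)$ is increasing and concave on $[0,\infty)$, and its chord slope from $0$ to $1$ is at most $1/2$. Hence $|\Phi(bY)-\Phi(b)|\le|Y-1|/2$, and

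$$\gamma(E\triangle E')\le\tfrac12\mathbb E|Y-1|\le\tfrac12\mathbb E|Y^2-1|\le\tfrac12\sqrt{2/(D-1)}.$$

The events $E'$ and $E''$ are nested, and $\gamma(E'')=\gamma(E)$. So $\gamma(E'\triangle E'')=|\gamma(E')-\gamma(E)|\le\gamma(E\triangle E')$. It follows that $\gamma(E\triangle E'')\le\sqrt{2/(D-1)}$.

The function $h$ decreases from $e^\rho$ to $e^{-\rho}$. Integrating the last estimate against $|h'(v)|\,dv$ gives

$$\tfrac12\,\mathbb E\big|h(\Phi(Z_0))-h(V_0)\big|\le\sinh(\rho)\sqrt{2/(D-1)}<\delta_D.\tag{9}$$

*Step 3: building the transform.* Fix a vector of $\mathcal K$ and its admissible law. By Lemma 9, choose a mixer $U$ for which $h\circ V_0\circ U^{-1}$ is as close as desired to $h\circ V_1$. Let $n_0$ be its length. For a multiple $n$ of $D$, put $L=n+n_0$ and $\alpha=1-e^{-\rho/L}$.

Use the construction of Theorem 1(b) in the first $n$ blocks, and $U$ in the remaining blocks. The first part returns the reweighted coordinate to position 0 and acts on the others by a signed permutation. Its density ratio is therefore $h_n(\Phi(z_0))$, where $h_n$ is the derivative of $(k_\alpha^{\circ n})^{-1}$.

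By Lemma 5(2), this inverse lies between $H_{n\log(1+\alpha)}$ and $H_\rho$, so it converges to $H_\rho$ as $n\to\infty$. The inverses are concave, so their derivatives converge pointwise to $h$ on $(0,1)$. Scheffé's lemma gives $h_n\to h$ in $L^1$.

The full transform has density ratio $h_n(\Phi((U^{-1}z)_0))$. Its noise law is therefore within $\sinh(\rho)\sqrt{2/(D-1)}$, plus an arbitrarily small term, of the law $(h\circ V_1)\,\gamma$ in total variation. The latter law gives the cells exactly the chosen vector of $\mathcal K$. The strict inequality in (9) proves (b).

For (c), apply (b) to the partition $A,A^{\mathsf c}$ and the vector $(\mathcal H(A),1-\mathcal H(A))$. Condition (5) holds because $1-\mathcal H(A)\le P(A^{\mathsf c})\le\mathcal H(A^{\mathsf c})$. The upper bound is part (a). □

### C.3 THE ROUGHNESS TERM CANNOT BE DROPPED

Let $G$ be the identity and $A_n=\{z:\sin(n\|z\|^2)>0\}$. The profile takes only the values 0 and 1, so $\mathcal H(A_n)=\gamma(A_n)\to1/2$.

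Fix $0<w<1-e^{-\rho}$. Let $F$ be a phase-0 block of allowance $w$ that only applies $f=\Phi^{-1}\circ k_w\circ\Phi$ to $z_0$. The function $f(x)^2-x^2$ is analytic and nonconstant, so $\|F(Z)\|^2$ has a density given $N$. By the Riemann–Lebesgue lemma for periodic functions, the profile of $F^{-1}A_n$ tends to $1/2$ on every sphere.

Apply the construction above to $F^{-1}A_n$ with budget $\rho+\log(1-w)$, and append $F$. Letting $n\to\infty$ and then $w\to0$ gives

$$\liminf_n\ \sup_{T\in\mathcal T_\rho}Q(A_n)\ge H_\rho(1/2)-\delta_D.$$

For large $D$, this exceeds $\lim_n\mathcal H(A_n)$ by an amount bounded away from zero.

## D REWARD AND THE MODIFIED TRANSFORM

### D.1 PROOF OF PROPOSITION 3

(a) The definition of $Q^\star$ gives $Q^\star(r>t)=\overline Q(P(r>t))$. The layer-cake formula gives

$$\mathbb E_{Q^\star}r-\mathbb E_Qr=\int_{\mathbb R}\big(Q^\star(r>t)-Q(r>t)\big)\,dt,$$

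and Theorem 1 yields the stated lower bound. Since $r$ is nonconstant, $0<P(r>t)<1$ on an interval, and the integrand $(\overline Q-B)(P(r>t))$ is positive there.

The bound does not depend on $K$. As $L\to\infty$ with equal allowances, $\ell\to e^{-\rho}$ and $B\to H_\rho$. Thus $(\overline Q-B)(p)$ tends to

$$\min\{e^\rho p,\ 1-e^{-\rho}(1-p)\}-H_\rho(p),$$

which is positive on $(0,1)$ by strict concavity. By Fatou's lemma, the lower bounds have a positive lower limit. Each of them is positive, so their infimum is positive.

(b) The upper bound follows by integrating Theorem 2(a) over the events $\{r>t\}$. For the lower bound, partition the images by $\lceil mr\rceil$ in decreasing order and take the ordered coupling. Appendix C.2 approximates its vector within $\delta_D$. By the equalities in (8), a single transform then has $Q(r>j/m)\ge\mathcal H(\{r>j/m\})-\delta_D$ for all $j$. Both tail functions are monotone with values in $[0,1]$, so their Riemann sums have error at most $1/m$. Let $m\to\infty$. □

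### D.2 PROOF OF PROPOSITION 4

The map $C$ has density ratio $h(\vartheta)$ for a step function $h$ with values in $[\ell,u]$ and integral one. Every such $h$ arises, by applying the inverse of $v\mapsto\int_0^vh$ to $\vartheta$. Since $U$ and $W_n$ preserve $\gamma$, the modified transform has ratio $h\circ\vartheta\circ U^{-1}\circ W_n^{-1}$, which lies in $[\ell,u]$.

A target image law lifts to the noise ratio $\Lambda=(dQ/dP)\circ G$, and pushing forward by $G$ does not increase total variation. By taking conditional expectations on finite partitions, we may assume that $\Lambda$ takes finitely many values $\lambda_i\in[\ell,u]$, with probabilities $p_i$. Let $\chi$ label these values. Let $h$ equal $\lambda_i$ on the $i$-th of consecutive intervals of lengths $p_i$.

We claim that the labeling $\chi_n=\chi\circ W_n$ is asymptotically independent of $N$. Put $f(\nu,\vartheta)=\Pr(\chi=i\mid\nu,\vartheta)$, viewed as a function on the two-dimensional torus with Fourier coefficients $\widehat f$. In $L^2$,

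$$\Pr(\chi_n=i\mid\nu)=\int_0^1f(\nu+n\vartheta,\vartheta)\,d\vartheta=\sum_{k\in\mathbb Z}\widehat f(k,-nk)\,e^{2\pi\mathrm ik\nu}.$$

Its squared distance from $p_i=\widehat f(0,0)$ is $\sum_{k\ne0}|\widehat f(k,-nk)|^2$. This tends to zero because $\widehat f$ is square summable.

For the ordered coupling of $\chi_n$, it follows that

$$\mathbb E|h(V)-\lambda_{\chi_n}|\le(u-\ell)\sum_j\mathbb E\Big|\Pr(\chi_n\le j\mid N)-\sum_{i\le j}p_i\Big|\longrightarrow0.$$

Apply Lemma 9 with $V_0=\vartheta$. For large $n$ and a suitable mixer $U$, the function $h\circ\vartheta\circ U^{-1}$ is arbitrarily close in $L^1(\gamma)$ to $\lambda_{\chi_n}=\Lambda\circ W_n$. Composing both functions with $W_n^{-1}$ completes the proof. □
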